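\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\B}{B_\star}
\newcommand{\lm}{\ell_{\min}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis for Linear Contextual Stochastic Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret guarantee of Polikar and Cohen for LR-CSSP, their algorithm for linear Contextual Stochastic Shortest Path with adversarial contexts. The original analysis first shows that episodes terminate, using proper policies in an auxiliary MDP and a tail bound for every interval, and only then bounds the regret. We obtain both conclusions from one telescoping sum. Its potential is the optimistic value function, doubled once the current interval has gathered a constant amount of information. The only results we quote are the inequalities of Hoeffding, Azuma and Ville. The proof also saves a factor of $\sqrt{|S|}$ in the leading term, which becomes $\widetilde O(\sqrt{Kd^2|S|^2|A|\B^3\log(1/\delta)/\lm})$. Here $K$ counts episodes, contexts lie in $\R^d$, $S$ and $A$ are the state and action spaces, optimal values are at most $\B$, and losses are at least $\lm$.
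\end{abstract}

\section{Introduction}

In Contextual Stochastic Shortest Path (CSSP), each episode opens with a context that selects the losses and dynamics of a Markov decision process (MDP). The learner then pays for every step until it arrives at a goal state. There is no horizon, so a poor estimate of the model may leave the learner in one episode forever.

Without contexts, regret minimization in stochastic shortest path (SSP) was introduced by \citet{tarbouriech20}, with sharper bounds given by \citet{rosenberg20}, \citet{cohen21} and \citet{tarbouriech21}. Contextual MDPs are due to \citet{hallak15}, and their linear version to \citet{modi18}. \citet{polikar26} combined the two settings and proposed the optimistic algorithm LR-CSSP. Their main result (Theorem~4.1 of the arXiv version, to which we refer throughout) is that, with probability at least $1-\delta$, its regret is
\begin{equation}\label{eq:source}
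\widetilde O\Bigg(\frac{d^2|A|\B^3|S|^3}{\lm^2}\log\frac1\delta+\sqrt{K\cdot\frac{d^2|S|^3|A|\B^3\log(1/\delta)}{\lm}}\Bigg).
\end{equation}
We reprove this bound, for the same algorithm and under the same assumptions.

The main challenge is that LR-CSSP uses stale confidence sets. It replans only at the goal or after playing a poorly estimated, or \emph{unknown}, state-action pair. During a long interval between two such times, the widths it uses can be much larger than the up-to-date widths, and only the latter are easy to sum. \citet{polikar26} therefore prove that all intervals are short. Following \citet{rosenberg20}, they contract the unknown pairs into the goal, show that the optimistic policy is proper in the contracted MDP, and apply an exponential tail bound to its total loss. A separate decomposition then bounds the regret.

Our proof does not need intervals to be short. Call a step \emph{late} if the squared up-to-date widths in its interval have summed to more than $1/2$. Before that point, stale and up-to-date widths agree within a factor of $\sqrt2$. From that point on, we charge the losses to \emph{twice} the optimistic value function, which absorbs the whole estimation error of a known pair. The doubling costs at most $\B$, and it occurs in only $\widetilde O(d|S||A|)$ intervals. This bounds the loss of every finite prefix of the interaction, and both termination and the regret bound follow from that one inequality.

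\subsection{Additional related work}

Telescoping an optimistic value function is standard \citep{jaksch10}. The observation that twice this function satisfies the true Bellman inequality on known pairs is due to \citet{rosenberg20}. They use it to prove properness, as do \citet{polikar26} with a factor of four. Our contribution is to switch the factor on inside the regret decomposition, at a predictable time, which makes the properness argument unnecessary.

Deducing termination from a regret bound for finite prefixes is also known \citep{tarbouriech21,vial22,min22,chen22}. The closest analysis is that of \citet{min22} for linear mixture SSP. Their algorithm prevents staleness by replanning whenever a determinant doubles, as in \citet{abbasi11}. LR-CSSP has no such rule, and late steps are a counterpart of it that appears only in the analysis. We count unknown steps by the usual elliptical potential argument \citep[Exercise~19.3]{lattimore20}.

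Our regression lemma combines the analysis of the forecaster of \citet{vovk01} and \citet{azoury01} with the idea of converting online regret into confidence sets \citep{abbasi12}; see also \citet{clerico25} and \citet{chen26}. We claim no novelty for that method.

\section{Preliminaries}

\subsection{Stochastic Shortest Path (SSP)}

An SSP instance has finite sets $S$ and $A$ of states and actions, a goal $g\notin S$, mean losses $\ell(s,a)\in[0,1]$, and transition vectors $P(\cdot\mid s,a)\in\R^{S}$. Each transition vector is \emph{substochastic}: it is nonnegative and sums to at most one, and the missing mass goes to $g$. A policy $\pi:S\to A$ is \emph{proper} if it reaches $g$ almost surely from every state. Its value $\val^\pi(s)\ge0$ is its expected total loss from $s$, with $\val^\pi(g)=0$. Whenever $\val^\pi$ is finite, whether or not $\pi$ is proper, conditioning on the first step gives
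\begin{equation}\label{eq:bellman}
\val^\pi(s)=\ell(s,\pi(s))+\sum_{s'\in S}P(s'\mid s,\pi(s))\,\val^\pi(s').
\end{equation}

\subsection{Concentration inequality for linear regression}

For a positive definite $V\in\R^{d\times d}$, write $\|x\|_V^2=x^\top Vx$ for a column vector $x$, and $\|M\|_V^2=\tr(MVM^\top)$ for a matrix $M$ with $d$ columns. Cauchy--Schwarz on each row gives $\|Mx\|_2\le\|M\|_V\|x\|_{V^{-1}}$.

Let $x_1,x_2,\dots$ lie in the unit ball of $\R^d$ and put $V_t=I+\sum_{i\le t}x_ix_i^\top$. If $\tau$ of the first $t$ vectors are nonzero, then
\begin{equation}\label{eq:elliptic}
\sum_{i\le t}\|x_i\|_{V_i^{-1}}^2\le\log\det V_t\le d\log(1+\tau).
\end{equation}
Indeed, $\det V_{i-1}/\det V_i=1-\|x_i\|^2_{V_i^{-1}}\le\exp(-\|x_i\|^2_{V_i^{-1}})$, and $V_t\preceq(1+\tau)I$.

The next lemma, proved in Appendix~\ref{app:ridge}, handles both losses and dynamics.

\begin{lemma}\label{lem:ridge}
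Let $(\F_t)$ be a filtration and let $x_t$ be $\F_t$-measurable. Let $y_t$ be an $\F_{t+1}$-measurable vector with nonnegative entries, $\|y_t\|_2\le1$ and $\E[y_t\mid\F_t]=\Theta x_t$, for a fixed matrix $\Theta$. Let $\hat\Theta_t=(\sum_{i\le t}y_ix_i^\top)V_t^{-1}$ be the ridge estimate. With probability at least $1-\delta'$, for all $t\ge0$,
\[
\|\hat\Theta_t-\Theta\|_{V_t}^2\le\|\Theta\|_F^2+\log\det V_t+\log(1/\delta').
\]
\end{lemma}

\section{Problem Setup: Adversarial Linear-Contextual SSP}

Contexts belong to the probability simplex in $\R^d$, so $d^{-1/2}\le\|c\|_2\le1$. Each context $c$ specifies an SSP instance $\mathcal M(c)$ on $S$ and $A$, and an initial state.

\paragraph{Interaction protocol.}
In each of $K$ episodes, an adversary who may see the past reveals a context $c$. The learner acts in $\mathcal M(c)$ until it reaches $g$, observing a random loss and the next state after each action.

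Let $\Psi$ be the convex set of $|S|\times d$ matrices with substochastic columns. The assumptions are those of \citet{polikar26}.

\begin{assumption}\label{ass:proper}
Every $\mathcal M(c)$ has a proper policy. The least value of a proper policy from $s$, denoted $\val_c^\star(s)$, is at most $\B$ for all $c$ and $s$, where $\B\ge1$.
\end{assumption}

\begin{assumption}\label{ass:positive}
Every loss lies in $[\lm,1]$, where $\lm>0$.
\end{assumption}

\begin{assumption}\label{ass:linear}
Each pair $(s,a)$ has unknown embeddings $L^\star(s,a)\in[0,1]^{1\times d}$ and $P^\star(s,a)\in\Psi$. Under context $c$, its mean loss is $L^\star(s,a)c$ and its transition vector is $P^\star(s,a)c$.
\end{assumption}

\paragraph{Learning formulation.}
Number the steps of all episodes consecutively. Let $T\le\infty$ be their total and $\ell_t$ the loss at step $t$. Write $v_k^\star$ for the value of $\val^\star_c$ at the context and initial state of episode $k$. The regret is
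\[
R_K=\sum_{t=1}^T\ell_t-\sum_{k=1}^Kv_k^\star ,
\]
with $R_K=\infty$ if $T=\infty$.

\section{Algorithm and Main Result}

Algorithm~\ref{alg} restates LR-CSSP with regularization $\lambda=1$ and confidence parameter $\delta\in(0,1)$. It divides time into intervals. At the start of interval $m$, suppose that $(s,a)$ has been played $\tau=\tau_m(s,a)$ times, with contexts $c_i$, losses $\ell_i$ and next states $s_i'$. Suppressing $(s,a)$ and setting $e_g=0$, the Gram matrix and the ridge estimates are
\[
\bar V_m=I+\sum_ic_ic_i^\top,\qquad
\hat L_m=\Big(\sum_i\ell_ic_i^\top\Big)\bar V_m^{-1},\qquad
\hat P_m'=\Big(\sum_ie_{s_i'}c_i^\top\Big)\bar V_m^{-1}.
\]
Let $\hat P_m$ be the projection of $\hat P_m'$ onto $\Psi$ in the norm $\|\cdot\|_{\bar V_m}$. The confidence sets are
\begin{equation}\label{eq:sets}
\big\{L:\|L-\hat L_m\|_{\bar V_m}\le r_0(\tau)\big\},\qquad
\big\{P:\|P-\hat P_m\|_{\bar V_m}\le\alpha\,r(\tau)\big\},
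\end{equation}
where
\[
r_0(\tau)=\sqrt{d\log\frac{8|S||A|(1+\tau)}{\delta}}+1,\qquad
r(\tau)=\sqrt{d\log\frac{8|S|^2|A|(1+\tau)}{\delta}}+1 .
\]
\citet{polikar26} define these sets with $\alpha=1$, while their Lemma~4 supports the radius with $\alpha=\sqrt{|S|}$. To cover both, we allow any $\alpha\in[1,\sqrt{|S|}]$. The pair is \emph{known} in interval $m$, whose context is $c$, if
\begin{equation}\label{eq:known}
\|c\|_{\bar V_m^{-1}}<\frac{\lm}{10\B\max\big\{|S|\,r(\tau),\sqrt{\log(4m/\delta)}\big\}},
\end{equation}
and \emph{unknown} otherwise.

A \emph{plausible model} chooses, for each pair, embeddings $L$ and $P$ from \eqref{eq:sets} such that $Lc\in[0,1]$ and $Pc$ is substochastic. It is thus an SSP instance.

\begin{algorithm}[ht]
\caption{LR-CSSP \citep{polikar26}}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi_1$ be an arbitrary policy.
\For{intervals $m=1,2,\dots$, until $K$ episodes are complete}
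\State If an episode is starting, observe its context and initial state.
\State If $m\ge2$, choose a policy $\pi_m$ and a plausible model with least value $\widetilde\val_m$ at every state.
\State Follow $\pi_m$ until $g$ is reached or an unknown pair has been played.
\EndFor
\end{algorithmic}
\end{algorithm}

Two points of reading should be explicit. First, the original pseudocode ends an interval when \eqref{eq:known} is true. This is a misprint, since the accompanying text and analysis end it at unknown pairs. We apply the test where the pseudocode places it, to the pair just played. Second, the minimization ranges over valid SSP instances, as the original analysis also requires. A simultaneous minimizer exists whenever the true model is plausible.\footnote{The plausible choices form a compact set for each pair, so the Bellman operator that minimizes over them and over actions is monotone and continuous. Its iterates from zero increase and stay below the value of every policy in every plausible model, hence below $\B$. Their limit $v\ge0$ is a fixed point, and the policy and model that are greedy for $v$ have value at most $v$.} If there is none, any policy may be played.

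\begin{theorem}\label{thm:main}
Let $\iota=\log\big(2Kd|S||A|\B\log(e/\delta)/\lm\big)$ and $\mathcal L=\iota\,(\iota+\log(1/\delta))$. Under Assumptions~\ref{ass:proper}--\ref{ass:linear}, with probability at least $1-\delta$, Algorithm~\ref{alg} completes all $K$ episodes and
\[
R_K=O\Bigg(\frac{d^2|A|\B^3|S|^3}{\lm^2}\,\mathcal L+\alpha\sqrt{K\cdot\frac{d^2|S|^2|A|\B^3\,\mathcal L}{\lm}}\Bigg).
\]
\end{theorem}

As $\widetilde O$ hides powers of $\iota$, this gives \eqref{eq:source} for every $\alpha\in[1,\sqrt{|S|}]$. For $\alpha=1$, the leading term is smaller by a factor of $\sqrt{|S|}$.

\paragraph{Losses that may vanish.}
The usual perturbation applies. Let $T_\star$ bound the expected time that the optimal proper policies take to reach $g$.

\begin{corollary}\label{cor}
Allow losses in $[0,1]$, and suppose that $\epsilon=|S|(d^2|A|/K)^{1/3}\le\min\{1,\B/T_\star\}$. Run Algorithm~\ref{alg} on the losses $\epsilon+(1-\epsilon)\ell_t$, with $\epsilon$ and $2\B$ in place of $\lm$ and $\B$. With probability at least $1-\delta$,
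\[
R_K=\widetilde O\big(K^{2/3}d^{2/3}|S||A|^{1/3}(\B^3+T_\star)\log(1/\delta)\big).
\]
\end{corollary}

\begin{proof}
The new mean losses are linear in $c$, because its coordinates sum to one. No loss decreases, and each optimal value grows by at most $\epsilon T_\star\le\B$. So $R_K$ is at most $\epsilon KT_\star$ plus the bound of Theorem~\ref{thm:main}. Substitute $d^2|S|^3|A|=\epsilon^3K$.
\end{proof}

One may always take $\B\le T_\star$, which gives the rate of Corollary~4.1.1 of \citet{polikar26}. Their statement uses $\max\{\ell_t,\epsilon\}$, which need not preserve linearity, and puts no condition on $\epsilon$. We claim only the version above. When our condition fails, their bound is at least $K$.

\paragraph{Notations.}
Step $t$ has context $c_t$, pair $(s_t,a_t)$ and next state $s_t'$. It lies in interval $m(t)\le t$ and in episode $k(t)$. We call it known or unknown according to the status of its pair in that interval. Let $\F_t$ be the history just before $\ell_t$ and $s'_t$ are drawn, and let $\E_t=\E[\,\cdot\mid\F_t]$. Put
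\[
\Lambda_n=\log\frac{8|S|^2|A|(1+n)}{\delta},\qquad D_n=d|S||A|\log(1+n),
\]
and note that $r_0(\tau)\le r(\tau)\le2\sqrt{d\Lambda_n}$ for $\tau\le n$.

\subsection{Regret analysis}

Suppose that step $t$ is the $j_t$-th play of its pair in the current interval, and let $\bar V=\bar V_{m(t)}(s_t,a_t)$. The context is constant during an interval, so the pair's Gram matrix after this step is $\bar V+j_tc_tc_t^\top$. Define the stale width $w_t$ and the squared up-to-date width $u_t$ by
\begin{equation}\label{eq:widths}
w_t=\|c_t\|_{\bar V^{-1}}\le1,\qquad
u_t=c_t^\top(\bar V+j_tc_tc_t^\top)^{-1}c_t=\frac{w_t^2}{1+j_tw_t^2},
\end{equation}
where the last equality is the Sherman--Morrison formula. Applying \eqref{eq:elliptic} to each pair gives, for every finite $n\le T$,
\begin{equation}\label{eq:budget}
\sum_{t\le n}u_t\le D_n .
\end{equation}

Step $t$ is \emph{early} if the $u_i$ of the steps $i\le t$ in its interval sum to at most $1/2$, and \emph{late} otherwise. The late steps of an interval form a final segment of it. Let $W_m=\min\{\widetilde\val_m,\B\}$, and let $W_m=0$ if no optimistic model was chosen, as for $m=1$. The analysis follows one sequence:
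\[
X_t=\ell_t+\gamma_t\big(W_{m(t)}(s_t')-W_{m(t)}(s_t)\big),\qquad
\gamma_t=\begin{cases}1&\text{if $t$ is early,}\\2&\text{if $t$ is late.}\end{cases}
\]
Set $X_t=0$ for $t>T$. Both $\gamma_t$ and $W_{m(t)}$ are $\F_t$-measurable.

\paragraph{High probability event.}
Let $\Omega$ be the event on which:
\begin{enumerate}[nosep]
\item the sets \eqref{eq:sets} contain $L^\star(s,a)$ and $P^\star(s,a)$, for every pair and every interval;
\item $\sum_{t\le n}(X_t-\E_tX_t)\le3\B\sqrt{n\Lambda_n}$ for every $n\ge1$.
\end{enumerate}

\begin{lemma}\label{lem:hpe}
$\Pr[\Omega]\ge1-\delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ridge} twice to each pair, with $\delta'=\delta/(4|S||A|)$. When the pair is played, take $x_t=c_t$ and either $y_t=\ell_t$ or $y_t=e_{s_t'}$. At other times take $x_t=0$ and $y_t=0$. In both cases $\|\Theta\|_F^2\le d$. By \eqref{eq:elliptic}, with probability at least $1-\delta/2$ all the squared errors are at most
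\[
d+d\log(1+\tau)+\log\frac{4|S||A|}{\delta}\le1+d\log\frac{8|S||A|(1+\tau)}{\delta}\le r_0(\tau)^2 .
\]
Projection onto $\Psi$ does not increase the distance to $P^\star(s,a)\in\Psi$, so item~1 follows.

Given $\F_t$, the variable $X_t$ lies in an interval of length $1+2\B\le3\B$. By Azuma's inequality, item~2 fails at a given $n$ with probability at most $e^{-2\Lambda_n}\le\delta/(2(1+n)^2)$. These probabilities sum to at most $\delta/2$.
\end{proof}

On $\Omega$ the true model is always plausible. Hence, for an interval $m$ with context $c$,
\begin{equation}\label{eq:optimism}
0\le W_m\le\val_c^\star\le\B,\qquad\text{and}\qquad W_m=\widetilde\val_m\ \text{ if }m\ge2 .
\end{equation}

In the next three lemmas, $n$ is any integer with $1\le n\le T$. We do not assume that $T$ is finite. We first use \eqref{eq:budget} to count the exceptional events.

\begin{lemma}\label{lem:count}
Within the first $n$ steps, at most $2D_n$ intervals contain a late step, and the number of unknown steps is
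\[
U_n\le800\,\B^2|S|^2d\,\Lambda_nD_n/\lm^2 .
\]
\end{lemma}

\begin{proof}
An interval with a late step contributes more than $1/2$ to \eqref{eq:budget}. An unknown pair ends the interval the first time it is played, so an unknown step has $j_t=1$ and $u_t\ge w_t^2/2$. It also violates \eqref{eq:known}, where the maximum is at most $2|S|\sqrt{d\Lambda_n}$. It therefore contributes at least $\lm^2/(800\B^2|S|^2d\Lambda_n)$ to \eqref{eq:budget}.
\end{proof}

The key lemma bounds the drift of $X_t$ by the up-to-date width, however long the interval has lasted.

\begin{lemma}\label{lem:drift}
On $\Omega$, every known step $t\le n$ satisfies $\E_tX_t\le12\,\alpha\B\sqrt{|S|d\Lambda_nu_t}$.
\end{lemma}

\begin{proof}
No pair is known in the first interval, since $\bar V_1=I$ and the threshold in \eqref{eq:known} is below $d^{-1/2}$. So $m=m(t)\ge2$ and $W_m=\widetilde\val_m$. Let $\tilde L,\tilde P$ be the optimistic embeddings of $(s_t,a_t)$, let $L^\star,P^\star$ be its true embeddings, and let $\tau=\tau_m(s_t,a_t)$. By \eqref{eq:bellman}, $W_m(s_t)=\tilde Lc_t+W_m^\top\tilde Pc_t$. The true and optimistic embeddings both lie in \eqref{eq:sets}, and $\|W_m\|_2\le\B\sqrt{|S|}$. Therefore
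\begin{align*}
\Delta_t:=\E_t\big[\ell_t+W_m(s_t')-W_m(s_t)\big]
&=(L^\star-\tilde L)c_t+W_m^\top(P^\star-\tilde P)c_t\\
&\le2r_0(\tau)w_t+2\alpha\B\sqrt{|S|}\,r(\tau)w_t
\;\le\;4\alpha\B\sqrt{|S|}\,r(\tau)w_t .
\end{align*}

Suppose that $t$ is early. By \eqref{eq:widths}, each of the $j_t$ plays of this pair so far in the interval has $u_i\ge u_t$. Thus $j_tu_t\le1/2$, which means $j_tw_t^2\le1$ and gives $w_t^2\le2u_t$. Hence
\[
\E_tX_t=\Delta_t\le8\sqrt2\,\alpha\B\sqrt{|S|d\Lambda_nu_t}.
\]

Suppose that $t$ is late. Since $\alpha\le\sqrt{|S|}$, condition \eqref{eq:known} gives $\Delta_t\le\frac25\lm$. Hence
\[
\E_tX_t=2\Delta_t-\E_t\ell_t\le\tfrac45\lm-\lm<0.\qedhere
\]
\end{proof}

We now sum over the steps. Define
\[
\kappa_n=3300\,\B^3|S|^2d\,\Lambda_nD_n/\lm^2,\qquad
\sigma_n=16\,\alpha\B\sqrt{|S|d\,\Lambda_nD_n},
\]
and note that $\sigma_n^2\le\lm\kappa_n$.

\begin{lemma}\label{lem:prefix}
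On $\Omega$, we have $\displaystyle\sum_{t\le n}\ell_t\le\sum_{k\le k(n)}v_k^\star+\kappa_n+\sigma_n\sqrt n$.
\end{lemma}

\begin{proof}
By the definition of $X_t$,
\begin{equation}\label{eq:decomp}
\sum_{t\le n}\ell_t=\sum_{t\le n}\gamma_t\big(W_{m(t)}(s_t)-W_{m(t)}(s_t')\big)+\sum_{t\le n}X_t .
\end{equation}
Consider the contribution of interval $m$, truncated at $n$, to the first sum on the right. It is a telescoping sum over all of the interval's steps, plus a second one over its late steps, if any. By \eqref{eq:optimism}, the second is at most $\B$, and the first is at most the value of $W_m$ at the interval's first state. That value is at most $v_k^\star$ if the interval opens episode $k$. Otherwise the interval follows an unknown step, and the value is at most $\B$. By Lemma~\ref{lem:count}, the first sum is therefore at most
\[
\sum_{k\le k(n)}v_k^\star+\B U_n+2\B D_n .
\]

For the second sum in \eqref{eq:decomp}, apply item~2 of $\Omega$. Use $\E_tX_t\le3\B$ on unknown steps and Lemma~\ref{lem:drift} on known steps. Cauchy--Schwarz and \eqref{eq:budget} give $\sum_{t\le n}\sqrt{u_t}\le\sqrt{nD_n}$, so
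\[
\sum_{t\le n}X_t\le3\B U_n+12\,\alpha\B\sqrt{|S|d\Lambda_nD_nn}+3\B\sqrt{n\Lambda_n}\le3\B U_n+\sigma_n\sqrt n,
\]
where the last step uses $D_n\ge\log2$. Finally, $4\B U_n+2\B D_n\le\kappa_n$ by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\Omega$, which has probability at least $1-\delta$ by Lemma~\ref{lem:hpe}. For every finite $n\le T$, Assumption~\ref{ass:positive} and Lemma~\ref{lem:prefix} give
\[
\lm n\le K\B+\kappa_n+\sqrt{\kappa_n\lm n}\le K\B+\tfrac32\kappa_n+\tfrac12\lm n,
\]
that is,
\begin{equation}\label{eq:time}
\lm n\le2K\B+3\kappa_n .
\end{equation}
As $\kappa_n$ grows like $\log^2n$, this fails for large $n$. Hence $T$ is finite. Taking $n=T$ in Lemma~\ref{lem:prefix} and in \eqref{eq:time}, and using $\sigma_T^2\le\lm\kappa_T$ again,
\begin{equation}\label{eq:final}
R_K\le\kappa_T+\sigma_T\sqrt{\frac{2K\B+3\kappa_T}{\lm}}\le3\kappa_T+\sigma_T\sqrt{\frac{2K\B}{\lm}} .
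\end{equation}

It remains to bound the logarithms. From $\Lambda_T=\Lambda_0+\log(1+T)$ and $\log(1+T)\le4T^{1/4}$ we get $\Lambda_T\log(1+T)\le20\Lambda_0\sqrt T$. Then \eqref{eq:time} yields $\sqrt T=O(Kd^2|S|^3|A|\B^3\Lambda_0/\lm^3)$, so $\log(1+T)=O(\iota)$. Thus $\Lambda_TD_T=O(d|S||A|\mathcal L)$, and \eqref{eq:final} is the stated bound.
\end{proof}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Let $G_t=\sum_{i\le t}y_ix_i^\top$ and
\[
Z_t=\|\hat\Theta_t-\Theta\|_{V_t}^2=\|G_t\|_{V_t^{-1}}^2-2\tr(G_t\Theta^\top)+\|\Theta\|_{V_t}^2,
\]
so that $Z_0=\|\Theta\|_F^2$. Fix $t\ge1$ and define the $\F_t$-measurable quantities
\[
u=\|x_t\|^2_{V_t^{-1}}<1,\qquad p=\Theta x_t,\qquad q=G_{t-1}V_t^{-1}x_t .
\]
The Sherman--Morrison formula $V_{t-1}^{-1}=V_t^{-1}+V_t^{-1}x_tx_t^\top V_t^{-1}/(1-u)$ gives
\[
\|G_t\|_{V_t^{-1}}^2=\|G_{t-1}\|_{V_t^{-1}}^2+2\langle y_t,q\rangle+u\|y_t\|_2^2
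\le\|G_{t-1}\|_{V_{t-1}^{-1}}^2-\|q\|_2^2+2\langle y_t,q\rangle+u .
\]
The other two terms of $Z_t$ change by $-2\langle y_t,p\rangle+\|p\|_2^2$. Adding and rearranging,
\[
Z_t-Z_{t-1}-u\le2\langle y_t-p,\,q-p\rangle-\|q-p\|_2^2 .
\]
Two nonnegative vectors in the unit ball are at distance at most $\sqrt2$. So, given $\F_t$, the first term on the right has mean zero and lies in an interval of length $2\sqrt2\,\|q-p\|_2$. Hoeffding's lemma now gives $\E[\exp(Z_t-Z_{t-1}-u)\mid\F_t]\le1$. Thus
\[
\exp\Big(Z_t-Z_0-\sum_{i\le t}\|x_i\|_{V_i^{-1}}^2\Big)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $1/\delta'$ for all $t$ with probability at least $1-\delta'$. Take logarithms and apply \eqref{eq:elliptic}. \qed

\section{Concentration inequalities}

\begin{theorem}[\citealp{hoeffding63,azuma67}]
Let $\xi_t$ be $\F_{t+1}$-measurable with $\E[\xi_t\mid\F_t]=0$, and suppose that $\xi_t$ lies in an $\F_t$-measurable interval of length $b_t$. Then $\E[e^{\xi_t}\mid\F_t]\le e^{b_t^2/8}$ (Hoeffding's lemma). If all $b_t$ are at most a constant $b$, then $\Pr[\sum_{t\le n}\xi_t\ge x]\le e^{-2x^2/(nb^2)}$ for every $n\ge1$ and $x>0$ (Azuma's inequality).
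\end{theorem}

\begin{theorem}[\citealp{ville39}]
If $(N_t)_{t\ge0}$ is a nonnegative supermartingale with $N_0=1$, then $\Pr[\sup_tN_t\ge1/\delta']\le\delta'$ for every $\delta'\in(0,1)$.
\end{theorem}

\end{document}
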